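# ACCURACY AND GAIN OF DATA-BASED BANDWIDTHS FOR KERNEL QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With its best nonrandom bandwidth, a kernel quantile estimator improves on the mean square error of the sample quantile by a term of order $n^{-4/3}$. Sheather and Marron (1990) proposed a plug-in estimate of this bandwidth, and attributed its modest performance to its variability. We determine the cost of their rule, and the order of the best improvement that any data-based bandwidth can guarantee. Throughout, the kernels have compact support and bandwidths are at most a fixed constant. Near the point of interest, the quantile function has $m+2$ bounded derivatives ($m\ge2$ even), of which the first two are bounded away from zero.

The plug-in bandwidth has relative error of order $\varepsilon_n=n^{-m/(2m+3)}$. Its variability would therefore account for the loss of a fraction of order $\varepsilon_n^2$ of the improvement. We show that the fraction lost has order $\varepsilon_n^{2/3}$, with an explicit coefficient proportional to the value of the pilot kernel at zero. The cause is a covariance with the sample quantile. If the pilot kernel is negative at zero, the same rule beats every nonrandom bandwidth in large samples.

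The main result is a lower bound with a matching construction. Consider all selectors whose square estimates the squared optimal bandwidth with relative root mean square error at most $\varepsilon$, where $\varepsilon$ exceeds a fixed multiple of $\varepsilon_n$. The largest reduction in mean square error that they can guarantee, relative to the best nonrandom bandwidth, has exact order
$$n^{-4/3}\min(\varepsilon\,\varepsilon_n^{-1/3},\ \varepsilon_n^{-2/3}).$$
Thus estimating the optimal bandwidth accurately limits how well the quantile can be estimated.

**KEY WORDS:** Bandwidth selection; Deficiency; $L$-estimators; Lower bound; Plug-in rule.

## 1. DATA-BASED KERNEL QUANTILE ESTIMATORS

Consider a random sample of size $n$ from an absolutely continuous distribution with quantile function $Q$. Write $X_{(1)}\le\dots\le X_{(n)}$ for the ordered sample and put $Q_n(u)=X_{([nu]+1)}$. For fixed $p\in(0,1)$, the target is $\xi_p=Q(p)$ and the sample quantile is $SQ_p=Q_n(p)$. The kernel quantile estimator with bandwidth $t$ (Parzen 1979) is
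$$T(t)=\int K(u)\,Q_n(p+tu)\,du .$$
We take $K$ to be a symmetric Lipschitz probability density on the line, vanishing outside $[-1,1]$. Put $\mu=\int u^2K(u)\,du$ and $\psi=\int uK(u)K^{(-1)}(u)\,du>0$, where $K^{(-1)}$ is the distribution function of $K$. Building on Falk (1984), Sheather and Marron (1990) showed that the asymptotically optimal bandwidth is
$$h=h(Q)=\left\{\frac{2\psi\,Q'(p)^2}{\mu^2\,Q''(p)^2\,n}\right\}^{1/3}. \tag{1.1}$$

Fix an even integer $m\ge2$, a constant $B$, and $\delta>0$ with $I=[p-2\delta,p+2\delta]\subset(0,1)$. Let $\mathcal Q$ consist of those $Q$ which have $m+2$ continuous derivatives on a neighbourhood of $I$, have $\int_0^1|Q(u)-\xi_p|\,du<B$, and satisfy
$$Q'>1/B,\qquad |Q''|>1/B,\qquad |Q^{(j)}|<B\quad(1\le j\le m+2)\qquad\text{on } I .$$
We suppose that $\mathcal Q$ is not empty. For suitable $\delta$ and $B$ it contains the normal, lognormal and exponential distributions, provided $Q''(p)\neq0$. The median of a symmetric distribution is excluded, as it is in (1.1). All bandwidths lie in $(0,\delta]$, and a *selector* is any statistic $\hat h$ with values there.

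Let $M^*=\inf_{0<t\le\delta}MSE[T(t)]$ be the exact mean square error of the best nonrandom bandwidth for the true $Q$. By Lemma 2 of the Appendix, uniformly over $\mathcal Q$,
$$G=MSE[SQ_p]-M^*=\tfrac32\,\psi\,Q'(p)^2\,h/n+O(n^{-5/3}). \tag{1.2}$$
We judge a selector by the two quantities
$$R(\hat h)=\frac{MSE[T(\hat h)]-M^*}{G},\qquad \operatorname{err}(\hat h)=\big\{E(\hat h^2/h^2-1)^2\big\}^{1/2}.$$
Thus $R=0$ is the performance of the best nonrandom bandwidth, and $R=1$ is that of the sample quantile. A selector with $R<0$ beats every nonrandom bandwidth. Accuracy is measured on the scale of $h^2$ because the bias of $T$ is nearly linear on that scale. We write
$$\varepsilon_n=n^{-m/(2m+3)} .$$

Besides the plug-in rule of Sheather and Marron, selectors for this problem have been proposed by Yang (1985), Cheng and Sun (2006), and Al-Kenani and Yu (2012). All aim to estimate an optimal nonrandom bandwidth. We know of no earlier expansion of the mean square error of $T(\hat h)$ that includes the randomness of $\hat h$. Section 2 gives one for the plug-in rule.

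The closest earlier work is Hall (1993), on local plug-in rules for density estimation. Hall studied the effect of the pilot on the final estimator, and found that the pilot should be smoothed quite differently from an estimator of the derivative itself. Section 2 asks his question for quantiles. Here smoothing affects only a second order term, while the bandwidth is correlated with a much larger first order error. Correlations involving data-based bandwidths were also studied by Hall and Johnstone (1992). Sain and Scott (2002) used special local bandwidths to obtain higher order behaviour from a positive kernel in density estimation.

It is known that extra smoothness permits gains larger than $n^{-4/3}$ if the form of the estimator is changed. Examples are the adaptive estimators of Reiss (1980) and higher order kernels (Falk 1984; for quantile regression, Fernandes, Guerre and Horta 2021). Golubev and Levit (1996) obtained second order minimax bounds for distribution functions. Hall and Marron (1991) bounded the accuracy with which an optimal bandwidth can be estimated. Section 3 connects accuracy with gain: for a fixed nonnegative kernel, it finds the order of the best guaranteed gain at each level of accuracy. We are not aware of an earlier result of this form.

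## 2. ASYMPTOTIC PROPERTIES OF THE PLUG-IN RULE

Let the pilot kernel $K_*$ be symmetric, twice continuously differentiable on the line, and zero outside $[-1,1]$. Suppose that $\int K_*=1$ and $\int u^jK_*(u)\,du=0$ for $1\le j<m$. With pilot bandwidths $a$ and $b$, put
$$\hat Q'=-\frac1a\int K_*'(u)\,Q_n(p+au)\,du,\qquad \hat Q''=\frac1{b^2}\int K_*''(u)\,Q_n(p+bu)\,du .$$
The plug-in selector $\hat h_{PI}$ substitutes $|\hat Q'/\hat Q''|$ for $|Q'(p)/Q''(p)|$ in (1.1). As in Sheather and Marron's implementation, the ratio is truncated to a fixed interval, here $[B^{-2}/2,\,2B^2]$. Ratios with zero denominator may be defined arbitrarily. The relative smoothing bias of $\hat Q''$ is
$$d=\frac1{Q''(p)}\int K_*(u)\,Q''(p+bu)\,du-1=O(b^m).$$
All proofs are in the Appendix.

*Theorem 1.* Let $a\asymp n^{-1/(2m+1)}$ and $b\asymp n^{-\nu}$, where $0<\nu<1/3$. Then, uniformly over $\mathcal Q$, we have $\operatorname{err}(\hat h_{PI})=O\{b^m+(nb^3)^{-1/2}\}$ and
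$$R(\hat h_{PI})=\frac89\left\{\frac{\mu K_*(0)}{\psi}\,\frac hb+d^2\right\}+o\Big(\frac hb+d^2\Big). \tag{2.1}$$

The variance of $\hat Q''$ is $O\{(h/b)^3\}$, which is too small to appear in (2.1). The first term has a different origin. Suppose that $Q''>0$ and that the sample quantile happens to be too large. The spacings to its left then tend to be long and those to its right short. If $K_*(0)>0$, this lowers $\hat Q''$ and so raises the bandwidth. Since $Q$ is convex, a larger bandwidth raises the estimate further. The same reinforcement occurs when $Q''<0$.

*Corollary 1.* Suppose that the conditions of Theorem 1 hold.

(i) Let $b\asymp n^{-1/(2m+3)}$, the order recommended by Sheather and Marron. Then $\operatorname{err}(\hat h_{PI})=O(\varepsilon_n)$ and, uniformly over $\mathcal Q$,
$$R(\hat h_{PI})=\Big\{\frac{8\mu K_*(0)}{9\psi}+o(1)\Big\}\frac hb,\qquad \frac hb\asymp\varepsilon_n^{2/3}.$$
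In particular, if $K_*(0)<0$ and $n$ is large, then $MSE[T(\hat h_{PI})]<M^*$ for every $Q\in\mathcal Q$.

(ii) Fix $Q\in\mathcal Q$ with $Q^{(m+2)}(p)\ne0$, and let $K_*(0)>0$ and $\int u^mK_*(u)\,du\neq0$. Then the order of $R(\hat h_{PI})$ is smallest at $\nu=1/(6m+3)$, where it is $n^{-2m/(6m+3)}$.

For $m=2$ and $K_*(0)>0$, the recommended pilot bandwidth thus loses a fraction of order $n^{-4/21}$ of the gain. A pilot kernel vanishing at zero removes this term. The kernel
$$K_*(u)=\tfrac{35}{32}(1-u^2)^3(18u^2-1),\qquad |u|\le1,$$
reverses its sign.

## 3. THE BEST DATA-BASED CHOICE OF THE BANDWIDTH

Corollary 1 shows that $M^*$ is not a lower bound for data-based bandwidths. The next theorem gives bounds that do apply. Its first part is the usual rate for estimating a density derivative (Stone 1980), and is included for comparison.

*Theorem 2.* There are constants $c,C>0$ such that the following hold for all large $n$.

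(i) Every selector has $\sup_{\mathcal Q}\operatorname{err}(\hat h)\ge c\,\varepsilon_n$.

(ii) If $\sup_{\mathcal Q}\operatorname{err}(\hat h)\le\varepsilon$, then $R(\hat h)\ge-C\varepsilon\,\varepsilon_n^{-1/3}$ for some $Q\in\mathcal Q$.

(iii) Every estimator $\tilde T$ of $\xi_p$, of kernel form or not, has $MSE[\tilde T]\ge M^*-Cn^{-4/3}\varepsilon_n^{-2/3}$ for some $Q\in\mathcal Q$.

To attain these bounds we create a covariance of the favourable sign. Take $a=n^{-1/(2m+1)}$, $b=n^{-1/(2m+3)}$, and any pilot kernel as in Section 2. Choose a bounded even function $L$ on $[-1,1]$ with
$$\int u^jL(u)\,du=0\quad(0\le j\le m+1),\qquad \int|u|L(u)\,du=2 .$$
One choice is a multiple of the residual from the least squares fit of $|u|$ by polynomials of degree $m+1$. The statistic
$$Z=(n/b)^{1/2}\int L(u)\,Q_n(p+bu)\,du\Big/\hat Q'$$
measures the apparent corner of $Q_n$ at $p$. Let $\hat\sigma$ be the sign of $\hat Q''$. For $\eta,\lambda>0$, define two location and scale invariant selectors by
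$$\hat h_\pm^2=\hat h_{PI}^2\,\big[1+\eta\{2\pm\tanh(\lambda\hat\sigma Z)\}\big]. \tag{3.1}$$

*Theorem 3.* Fix a sufficiently small $\lambda>0$. There are positive constants $A,c,C$ and $\eta_0<\eta_1$ with the following property. For all large $n$, all $Q\in\mathcal Q$, and all $\eta\in[A\varepsilon_n,\,c\varepsilon_n^{-1/3}]$ outside $(\eta_0,\eta_1)$,
$$\operatorname{err}(\hat h_\pm)\le C\eta,\qquad R(\hat h_+)\le-c\,\eta\,\varepsilon_n^{-1/3},\qquad R(\hat h_-)\ge c\,\eta\,\varepsilon_n^{-1/3}.$$

The omitted interval is fixed, so it does not affect orders of magnitude. Theorems 2 and 3 combine to give the main result.

*Corollary 2.* Let $\mathcal H(\varepsilon)$ be the set of selectors with $\sup_{\mathcal Q}\operatorname{err}(\hat h)\le\varepsilon$. There is a constant $A'$ such that, for large $n$ and uniformly in $A'\varepsilon_n\le\varepsilon\le\infty$,
$$\sup_{\hat h\in\mathcal H(\varepsilon)}\ \inf_{Q\in\mathcal Q}\big\{M^*-MSE[T(\hat h)]\big\}\ \asymp\ n^{-4/3}\min\big(\varepsilon\,\varepsilon_n^{-1/3},\ \varepsilon_n^{-2/3}\big).$$

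For $m=2$ the orders are as follows.

| Permitted error $\varepsilon$ | Best guaranteed improvement on $M^*$ |
|---|---|
| $A'n^{-2/7}$ (the optimal order) | $n^{-32/21}$ |
| $n^{-2/21}$ | $n^{-4/3}$ |
| $1$ | $n^{-26/21}$ |
| $n^{2/21}$ or more | $n^{-8/7}$ |

Among selectors with the optimal order of accuracy, the plug-in rule with $K_*(0)<0$ already has the best order of improvement. A guaranteed improvement in the coefficient of $n^{-4/3}$ requires an error of order at least $\varepsilon_n^{1/3}$, and this order suffices. With no restriction on accuracy, a nonnegative kernel gains order $n^{-(2m+4)/(2m+3)}$ over the sample quantile. This is the order associated with kernels of order $m+2$, and by Theorem 2(iii) no estimator guarantees more.

Consistency of a selector says little about its performance. With $\eta=\varepsilon_n^{1/6}$, both selectors in (3.1) satisfy $\hat h/h\to1$ at a polynomial rate. Yet $R(\hat h_+)\to-\infty$ and $R(\hat h_-)\to+\infty$, uniformly over $\mathcal Q$. Hence $T(\hat h_-)$ is eventually worse than the sample quantile at every member of the class. Moreover $E\{T(\hat h_\pm)-T(h)\}^2=o(n^{-4/3})$, which is Sheather and Marron's criterion for asymptotic equivalence. That criterion therefore does not preserve the $n^{-4/3}$ term of the mean square error.

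## 4. NUMERICAL ILLUSTRATION

In Sheather and Marron's simulations, the plug-in estimators performed about as well as the estimator of Harrell and Davis (1982). This was unexpected, since the implicit bandwidth of the latter, $\{p(1-p)/(n+1)\}^{1/2}$, has the wrong order.

Consider the normal lower quartile with $n=100$, Gaussian kernels, and their tabulated pilot constant. Then $h=0.108$ and $b=0.229$, and the first term of (2.1) equals $0.59$. Treating the noise in $\hat Q''$ as independent of the sample would predict a loss of only
$$\frac89\,\frac{Q'(p)^2}{Q''(p)^2}\,\frac{\int (K_*')^2}{nb^3}=0.02 .$$
For the Harrell–Davis bandwidth, the leading term of $R$ in Lemma 2 is $0.48$. So the covariance term is large enough to explain the observed tie, while this variance term is not. These figures are only indicative, since the formulas are asymptotic and are proved here for compactly supported kernels.

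## APPENDIX

Write $Y=O_*(y)$ if, for each $k$, $(E|Y|^k)^{1/k}\le C_k\,y$ for all large $n$. Define $o_*$ similarly. Bounds are uniform in $Q\in\mathcal Q$ and in the nonrandom arguments shown. Derivatives of $Q$ without an argument are evaluated at $p$.

Represent $X_{(i)}=Q(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics. Let $r=[np]+1$, $U_n(u)=U_{([nu]+1)}$ and $V=U_{(r)}$. For $|x|\le\delta$, put
$$W(x)=U_n(p+x)-V-x,\qquad w(x)=(|x|/n)^{1/2}+n^{-1}.$$
Also let $\Gamma(u,v)=\min(u,v)-uv$.

**Preliminary reductions.** The statistics $T(t)$, $\hat Q'$, $\hat Q''$ and $Z$ use $Q_n$ only on $[p-\delta,p+\delta]$. The corresponding $U_{(i)}$ lie in $I$, except on an event of exponentially small probability. By Markov's inequality and a union bound, for some $c>0$ and all $y>B$,
$$P\Big\{\max_{|x|\le\delta}|Q_n(p+x)-\xi_p|>y\Big\}\le 2^{n}(B/y)^{cn}.$$
Hence this maximum is $O_*(1)$, and the exceptional event contributes negligibly to the moments estimated below. In Lemmas 1–4 and the proofs of Theorems 1 and 3, we may therefore replace $Q$ outside $I$ by its Taylor polynomials at the ends of $I$. We then have $m+2$ uniformly bounded derivatives on $[-1,2]$. Monotonicity of this extension is not used.

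A difference of uniform order statistics $j$ places apart is Beta$(j,n+1-j)$, and deviates from its mean by $O_*(j^{1/2}/n)$. Thus $V-p=O_*(n^{-1/2})$ and $W(x)=O_*(w(x))$. Taylor's theorem gives $EQ_n(p+x)=Q(p+x)+O(n^{-1})$ and
$$Q_n(p+x)-Q_n(p)=Q(V+x)-Q(V)+Q'W(x)+O_*(|x|^{3/2}n^{-1/2}+n^{-1}). \tag{A.1}$$
Replacing $V$ by $p$ in $Q(V+x)-Q(V)$ costs $O_*(|x|n^{-1/2})$. It follows that
$$Q_n(p+x)-Q_n(p)=Q(p+x)-Q(p)+e_1(x),\quad e_1(x)=O_*(w(x)),\quad Ee_1(x)=O(n^{-1}). \tag{A.2}$$

For a continuously differentiable function $f$ of $(X_{(1)},\dots,X_{(n)})$, define
$$\mathcal Df=\sum_i\frac{\partial f}{\partial X_{(i)}}\,Q'(U_{(i)})\,\Gamma(U_{(i)},V).$$
The operator $\mathcal D$ obeys the chain rule. The first lemma uses integration by parts in the manner of Stein (1981).

*Lemma 1.* For such $f$,
$$E[(SQ_p-\xi_p)f]=\frac{Q'}{n+1}\,E[\mathcal Df]+O\{n^{-1}(Ef^2)^{1/2}\}. \tag{A.3}$$
There is also a bounded random variable $A_V$, not depending on $x$, such that
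$$\mathcal D\{Q_n(p+x)-Q_n(p)\}=A_Vx-\tfrac12Q'|x|+e_2(x),\qquad e_2(x)=O_*(x^2+w(x)). \tag{A.4}$$

Proof. The ratios $U_{(i)}/V$ for $i<r$ and $(1-U_{(i)})/(1-V)$ for $i>r$ are jointly independent of $V$. With these ratios held fixed, $V(1-V)\,\partial U_{(i)}/\partial V=\Gamma(U_{(i)},V)$. So $\mathcal Df=V(1-V)\,\partial f/\partial V$. Integration by parts against the Beta$(r,n+1-r)$ density yields
$$E[\mathcal Df]=E[\{(n+1)V-r\}f].$$
Since $SQ_p-\xi_p=Q'\cdot\{V-r/(n+1)\}+O_*(n^{-1})$, this proves (A.3).

For (A.4), put $y=x+W(x)$ and note that
$$\Gamma(V+y,V)=V(1-V)+(\tfrac12-V)y-\tfrac12|y|.$$
The left side of (A.4) is therefore $A_Vy-\frac12Q'(V)|y|+O(y^2)$, where $A_V=Q''(V)V(1-V)+Q'(V)(\frac12-V)$. Now replace $y$ by $x$ and $Q'(V)$ by $Q'$. ∎

*Lemma 2.* Formula (1.2) holds. For nonrandom $x>0$ in any bounded set,
$$R(xh)=\tfrac13(x^4-4x+3)+O(n^{-1/3}).$$

Proof. Put $D(t)=T(t)-SQ_p$ and $\kappa=\int|u|K(u)\,du$, and let
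$$\beta(t)=\int K(u)\{Q(p+tu)-Q(p)\}\,du,\qquad N(t)=\int K(u)W(tu)\,du .$$
By symmetry of $K$, we have $\beta(t)=\frac12\mu Q''t^2+O(t^4)$. Since the second derivative of $Q$ has constant sign on $I$, also $|\beta(t)|\ge\mu t^2/(2B)$. Symmetry further shows that replacing $p$ by $V$ changes $\beta(t)$ by $O(t^2|V-p|)$. So (A.1) and (A.2) give
$$D(t)=\beta(t)+Q'N(t)+O_*(t^{3/2}n^{-1/2}+n^{-1}),\qquad ED(t)=\beta(t)+O(n^{-1}).$$
In particular, $D(t)=O_*(t^2+w(t))$.

From $\operatorname{cov}\{U_n(u),U_n(v)\}=\Gamma(u,v)/n+O(n^{-2})$ we obtain
$$\operatorname{cov}\{W(x),W(y)\}=n^{-1}\{\tfrac12(|x|+|y|-|x-y|)-xy\}+O(n^{-2}).$$
As $\iint|u-v|K(u)K(v)\,du\,dv=4\psi$, it follows that $\operatorname{var}N(t)=(\kappa-2\psi)t/n+O(n^{-2})$. Hence, with errors $O[\{t^2+w(t)\}/n]$,
$$ED(t)^2=\beta(t)^2+Q'^2(\kappa-2\psi)t/n,\qquad 2E[(SQ_p-\xi_p)D(t)]=-Q'^2\kappa t/n .$$
The second relation comes from Lemma 1. Adding the two, uniformly in $0<t\le\delta$,
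$$MSE[T(t)]-MSE[SQ_p]=\beta(t)^2-2\psi Q'^2t/n+O[\{t^2+w(t)\}/n].$$
This is positive when $t$ exceeds a large multiple of $n^{-1/3}$. For $t=xh$ with $x$ bounded, it equals $\frac12\psi Q'^2(h/n)(x^4-4x)+O(n^{-5/3})$. The polynomial is smallest at $x=1$, and both claims follow. ∎

Let $P(t)=T'(t)/(2t)$ denote the derivative of $T$ with respect to $t^2$.

*Lemma 3.* Let $t_0\asymp n^{-1/3}$ be nonrandom.

(a) We have $P(t)=\frac12\mu Q''+O(t^2)+P_1(t)$, where the $O(t^2)$ term is nonrandom, $EP_1(t_0)=o(1)$, and
$$\sup_{\tau\le t\le\delta}|P_1(t)|=O_*\{(n\tau^3)^{-1/2}\},\qquad \sup_{|t/t_0-1|\le z}|P_1(t)-P_1(t_0)|=O_*(\omega(z)).$$
Here $\tau\ge1/n$, $z\le\frac12$, and $\omega(z)\to0$ as $z\to0$.

(b) $\Lambda(t_0)=\sup_{0<t\le\delta,\ t\ne t_0}|T(t)-T(t_0)|/|t^2-t_0^2|=O_*(1)$.

(c) $\sup_{1/n\le t\le\delta}|\mathcal DT'(t)|=O_*(1)$.

Proof. The function $J(u)=-\{uK(u)\}'$ is bounded and even, with $\int J=0$ and $\int u^2J=2\mu$. Differentiation gives
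$$T'(t)=t^{-2}\int J(x/t)\{Q_n(p+x)-Q_n(p)\}\,dx. \tag{A.5}$$
By (A.2), the decomposition in (a) holds with $P_1(t)=(2t^3)^{-1}\int J(x/t)e_1(x)\,dx$. Its mean at $t_0$ is $O\{(nt_0^2)^{-1}\}=o(1)$.

On a block $\tau\le t\le\min(2\tau,\delta)$,
$$\sup|P_1(t)|\le C\tau^{-3}\int_{|x|\le\min(2\tau,\delta)}|e_1(x)|\,dx=O_*\{(n\tau^3)^{-1/2}\}.$$
Summing over dyadic blocks gives the first bound in (a). By the Cauchy–Schwarz inequality, the second supremum is at most $\omega(z)\,t_0^{-2}\{\int_{-2}^2e_1(t_0u)^2du\}^{1/2}$, where
$$\omega(z)=\sup_{|s-1|\le z}\|s^{-3}J(\cdot/s)-J\|_{L^2}.$$
The factor multiplying $\omega(z)$ is $O_*(1)$, and $\omega(z)\to0$ by continuity of dilation in $L^2$.

In (b), the range $t\ge t_0/2$ is covered by (a). For the remaining range it suffices to show that $\sup_{t\le t_0}|D(t)|=O_*(t_0^2)$. The block argument applied to $D(t)-\beta(t)=t^{-1}\int K(x/t)e_1(x)\,dx$ gives $O_*\{(\tau/n)^{1/2}\}$ on each block with $\tau\ge1/n$. These bounds sum to $O_*(t_0^2)$. For $t\le1/n$, $|D(t)|$ is at most the sum of the two spacings adjacent to $X_{(r)}$, which is $O_*(1/n)$.

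For (c), apply $\mathcal D$ to (A.5) and use (A.4). The two explicit terms contribute a bounded amount. The term $e_2$ contributes $O_*\{\tau+(n\tau)^{-1/2}\}$ on each block, and these bounds have a bounded sum. ∎

*Lemma 4.* Let $t_0\asymp n^{-1/3}$ be nonrandom. Let $\hat h$ be a continuously differentiable function of the order statistics, with values in $[1/n,\delta]$, such that $\hat h^2/t_0^2-1=O_*(\zeta)$. Then
$$MSE[T(\hat h)]-MSE[T(t_0)]=\frac{2Q'}{n+1}\,E\big[P(\hat h)\,\mathcal D(\hat h^2)\big]+O\{n^{-4/3}(\zeta+\zeta^2)\}.$$

Proof. By Lemma 3(b), $\Delta=T(\hat h)-T(t_0)=O_*(n^{-2/3}\zeta)$. The left side equals
$$2E[(SQ_p-\xi_p)\Delta]+2E[D(t_0)\Delta]+E\Delta^2 .$$
The last two terms are within the stated error, because $D(t_0)=O_*(n^{-2/3})$. By the chain rule,
$$\mathcal D\Delta=P(\hat h)\,\mathcal D(\hat h^2)+\int_{t_0}^{\hat h}\mathcal DT'(t)\,dt .$$
Since $|\hat h-t_0|\le|\hat h^2-t_0^2|/t_0$, Lemma 3(c) shows that the integral is $O_*(n^{-1/3}\zeta)$. Now apply (A.3) with $f=\Delta$. ∎

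**Proof of Theorem 1.** By (A.2) and integration by parts,
$$\hat Q'=Q'+O_*(n^{-m/(2m+1)}),\qquad \hat Q''=(1+d)Q''+O_*\{(nb^3)^{-1/2}\}. \tag{A.6}$$
The function $K_*''$ is even, with $\int K_*''=0$ and $\int|u|K_*''(u)\,du=2K_*(0)$. So (A.4) gives
$$\mathcal D\hat Q'=O_*(1),\qquad \mathcal D\hat Q''=-Q'K_*(0)/b+O_*(1). \tag{A.7}$$

By (A.6), the pilot estimates lie within any fixed distance of $Q'$ and $Q''$, except with probability $O(n^{-k})$ for every $k$. We may therefore apply to the errors $\hat Q'-Q'$ and $\hat Q''-Q''$ a smooth map with bounded derivative and small range, equal to the identity near zero. This changes the mean square error and $\operatorname{err}$ by $O(n^{-k})$ for every $k$, and preserves (A.6) and (A.7). After the change, both pilot estimates are bounded away from zero, the truncation is inactive, and $\hat h_{PI}$ is smooth.

Put $t_0=h(1+d)^{-2/3}$. Then $\hat h_{PI}^2/t_0^2-1=O_*(\zeta)$, where
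$$\zeta=(nb^3)^{-1/2}+n^{-m/(2m+1)}=o(h/b).$$
The bound on $\operatorname{err}$ follows, since $n^{-m/(2m+1)}\le\varepsilon_n\le b^m+(nb^3)^{-1/2}$.

As $\hat h_{PI}^2$ is a nonrandom multiple of $|\hat Q'/\hat Q''|^{4/3}$, (A.7) yields
$$\mathcal D(\hat h_{PI}^2)=\frac{h^2}{b}\Big\{\frac{4Q'K_*(0)}{3Q''}+o_*(1)\Big\}. \tag{A.8}$$
Lemma 3(a) gives $P(\hat h_{PI})=O_*(1)$. Because $\hat h_{PI}/t_0\to1$ in probability, it also gives $EP(\hat h_{PI})=\frac12\mu Q''+o(1)$. Hence, by Lemma 4,
$$MSE[T(\hat h_{PI})]-MSE[T(t_0)]=\Big\{\frac43\,\mu\,Q'^2K_*(0)+o(1)\Big\}\frac{h^2}{nb}.$$
Lemma 2 gives $R(t_0)=\frac89d^2+O(|d|^3+h)$. Dividing the last display by (1.2) and adding $R(t_0)$ proves (2.1). ∎

Corollary 1(i) follows because $d^2=O(\varepsilon_n^2)$ in that case. Under the conditions of part (ii), $|d|\asymp b^m$, so that $R\asymp n^{\nu-1/3}+n^{-2m\nu}$.

**Proof of Theorem 2.** Fix $Q_0\in\mathcal Q$. Put $b=n^{-1/(2m+3)}$ and
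$$r_n=(b/n)^{1/2}=n^{-2/3}\varepsilon_n^{-1/3}.$$
We use quantile functions $Q_0\circ\Phi$, where $\Phi$ is a smooth increasing bijection of $[0,1]$. An observation is then $Q_0(Y)$, with $Y=\Phi(U)$ and $U$ uniform. Suppose that the $j$th derivative of $\Phi(u)-u$ is $O(c_0b^{m+2-j})$ for $1\le j\le m+2$. The inequalities defining $\mathcal Q$ are strict, so the chain rule shows that $Q_0\circ\Phi\in\mathcal Q$ for a small fixed $c_0$ and all large $n$. The integral condition is preserved because the density of $Y$ tends uniformly to one.

(i) Take $\Phi(u)=u+c_0b^{m+2}\chi\{(u-p)/b\}$. Here $\chi$ is smooth and supported in $[-1,1]$, with $\chi(0)=\chi'(0)=0$ and $\chi''(0)=1$. This changes $h^2$ by a relative amount of exact order $b^m=\varepsilon_n$. The chi-square distance of $Y$ from $U$ is $O(b^{2m+3})=O(1/n)$, so the distance between the two samples is bounded. The two-point testing bound gives (i).

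(ii) and (iii). We construct a family whose score nearly reproduces the error of the sample quantile. Let $s$ be a smooth function with $s(x)=|x|$ for $|x|\ge1$, and put
$$\gamma(u)=p(1-p)+(\tfrac12-p)(u-p)-\tfrac12\,b\,s\{(u-p)/b\}.$$
Then $\gamma(u)=\Gamma(u,p)$ for $|u-p|\ge b$, and $\gamma^{(j)}=O(b^{1-j})$ for $j\ge1$. Define
$$Q_\theta(u)=Q_0\{u+\theta\gamma(u)\},\qquad|\theta|\le\theta_0=c_0b^{m+1}.$$
These functions belong to $\mathcal Q$. With $h_0=h(Q_0)$, we have
$$Q_\theta'(p)=Q_0'(p)+O(\theta_0),\qquad h(Q_\theta)^2/h_0^2=1+O(\varepsilon_n),\qquad (n\theta_0)^{-1}=r_n/c_0. \tag{A.9}$$

The density of $Y$ at $u+\theta\gamma(u)$ is $1/\{1+\theta\gamma'(u)\}$. The score of one observation is therefore
$$\ell_\theta=-\frac{\gamma'(U)}{1+\theta\gamma'(U)}+\frac{\theta\gamma(U)\gamma''(U)}{\{1+\theta\gamma'(U)\}^2}=-\gamma'(U)+O(b^m).$$
For $|u-p|\ge b$ we have $-\gamma'(u)=p-1\{u\le p\}$. So $\ell_\theta-(p-1\{U\le p\})$ is bounded, with mean zero and variance $O(b)$. Let $S_\theta$ be the score of the whole sample, and $H_n$ the empirical distribution function of the $U_i$. The fourth moment formula for independent sums gives
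$$\|S_\theta/n-\{p-H_n(p)\}\|_4=O(r_n). \tag{A.10}$$

We also need a crude form of the representation of Bahadur (1966). Since $H_n(V)=r/n$,
$$V-p-\{p-H_n(p)\}=-\{H_n(V)-H_n(p)-(V-p)\}+O(n^{-1}).$$
Apply Bernstein's inequality on a grid of mesh $1/n$, and use the monotonicity of $H_n$. Outside an event of probability $O\{n\exp(-cn^{1/15})\}$, we find that $|V-p|\le n^{-2/5}$ and
$$\sup_{|x|\le n^{-2/5}}|H_n(p+x)-H_n(p)-x|\le 2n^{-2/3}.$$
Hence $V-p=p-H_n(p)+O_*(n^{-2/3})$. Combining this with (A.9), (A.10) and $D(h_0)=O_*(n^{-2/3})$ gives, under $Q_\theta$,
$$T(h_0)-Q_\theta(p)=Q_0'(p)\,S_\theta/n+\rho_\theta,\qquad\|\rho_\theta\|_4\le Cr_n. \tag{A.11}$$

Let $\tilde T$ be any estimator. We may suppose that its mean square error at $Q_0$ is finite. Put $\Delta=\tilde T-T(h_0)$ and $v(\theta)=E_\theta\Delta$. The statistic $\Delta$ does not depend on $\theta$. For fixed $n$, the likelihood ratios and their $\theta$-derivatives are bounded, so $v'(\theta)=E_\theta[\Delta S_\theta]$. Since $M^*\le MSE[T(h_0)]$, (A.11) implies that at $Q_\theta$
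$$M^*-MSE[\tilde T]\le-2Q_0'(p)\,v'(\theta)/n+2E_\theta|\rho_\theta\Delta|-E_\theta\Delta^2 .$$

We average the right side over $[-\theta_0,\theta_0]$ against the density $g^2$, where $g(\theta)=\theta_0^{-1/2}\cos\{\pi\theta/(2\theta_0)\}$. This is the prior used by Bickel (1981) for a bounded normal mean. Integration by parts and the Cauchy–Schwarz inequality give
$$\Big|\int v'g^2\Big|=2\Big|\int vgg'\Big|\le\frac{\pi}{\theta_0}\Big(\int v^2g^2\Big)^{1/2}.$$
By (A.9), there is therefore a value of $\theta$ at which
$$M^*-MSE[\tilde T]\le Cr_n\Big(\int v^2g^2\Big)^{1/2}+\int\big\{2E_\theta|\rho_\theta\Delta|-E_\theta\Delta^2\big\}g^2 . \tag{A.12}$$
With $y^2=\int E_\theta\Delta^2\,g^2$, the right side is at most $C'r_ny-y^2\le C'^2r_n^2/4$. This proves (iii).

Now let $\tilde T=T(\hat h)$, where $\sup_{\mathcal Q}\operatorname{err}(\hat h)\le\varepsilon$. By (A.9) and part (i), $\|\hat h^2-h_0^2\|_2\le Cn^{-2/3}\varepsilon$ under every $Q_\theta$. Also $|\Delta|\le\Lambda(h_0)\,|\hat h^2-h_0^2|$. Lemma 3(b) and Hölder's inequality give
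$$|v(\theta)|\le Cn^{-2/3}\varepsilon,\qquad E_\theta|\rho_\theta\Delta|\le\|\rho_\theta\|_4\,\|\Lambda(h_0)\|_4\,\|\hat h^2-h_0^2\|_2\le Cr_nn^{-2/3}\varepsilon .$$
Thus the right side of (A.12) is at most $Cn^{-4/3}\varepsilon\,\varepsilon_n^{-1/3}$. Division by $G\asymp n^{-4/3}$ proves (ii). ∎

**Proof of Theorem 3.** All bounds below are uniform in $\varepsilon_n\le\eta\le\varepsilon_n^{-1/3}$. In this range, $\hat h_\pm$ lies between a multiple of $n^{-1/3}$ and a nonrandom sequence tending to zero. Modify the pilot estimates as in the proof of Theorem 1. Then $\hat\sigma$ equals the sign $\sigma$ of $Q''$, and $\hat h_\pm$ is smooth. By (A.6),
$$\hat h_\pm^2/h^2-1=O_*(\eta).$$
This gives the bound on $\operatorname{err}$. With Lemma 3(b), it also gives $T(\hat h_\pm)-T(h)=O_*(n^{-2/3}\eta)$, as used at the end of Section 3.

We have $b^{m+2}=(b/n)^{1/2}$. The moment conditions on $L$, together with (A.2), (A.4), (A.6) and (A.7), therefore give
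$$Z=O_*(1),\qquad \mathcal DZ=-(nb)^{1/2}\{1+o_*(1)\}.$$
Using (A.8), we obtain
$$\mathcal D(\hat h_\pm^2)=\mp\,\sigma\lambda\eta\,h^2(nb)^{1/2}\{\operatorname{sech}^2(\lambda Z)+o_*(1)\}+O_*\{(1+\eta)h^2/b\}.$$
Apply Lemma 4 with $t_0=h$, and use Lemma 2. The result is
$$R(\hat h_\pm)=\mp\,k_n\lambda\eta\,\varepsilon_n^{-1/3}\{E_\pm+o(1)\}+O(\varepsilon_n^{2/3}+\eta+\eta^2), \tag{A.13}$$
where
$$k_n=\frac{2Q'h^2(nb)^{1/2}\varepsilon_n^{1/3}}{(n+1)G}\asymp1,\qquad E_\pm=E[\sigma P(\hat h_\pm)\operatorname{sech}^2(\lambda Z)].$$

It remains to bound $E_\pm$ below. Since $0\le1-\operatorname{sech}^2x\le x^2$, Lemma 3(a) gives
$$E_\pm=E[\sigma P(\hat h_\pm)]+O(\lambda^2).$$
The constant here does not depend on $\lambda$, because the square bracket in (3.1) always lies between $1+\eta$ and $1+3\eta$. The same is true of the constants in the following two cases.

If $\eta\le\eta_0\le\frac14$, then $|\hat h_\pm/h-1|\le2\eta_0$ with probability tending to one. Lemma 3(a) gives
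$$|EP(\hat h_\pm)-\tfrac12\mu Q''|\le C\omega(2\eta_0)+o(1).$$
If $\eta\ge\eta_1$, then $\hat h_\pm\ge c\,\eta_1^{1/2}n^{-1/3}$. The same lemma gives
$$|EP(\hat h_\pm)-\tfrac12\mu Q''|\le C\eta_1^{-3/4}+o(1).$$
Choose $\lambda$ and $\eta_0$ small and $\eta_1$ large. In both cases we then have $E_\pm\ge\mu/(4B)$ for large $n$.

The ratio of the remainder in (A.13) to $\eta\,\varepsilon_n^{-1/3}$ is
$$O(\varepsilon_n/\eta+\varepsilon_n^{1/3}+\eta\,\varepsilon_n^{1/3}).$$
On $A\varepsilon_n\le\eta\le c\varepsilon_n^{-1/3}$, this can be made as small as we wish by taking $A$ large, $c$ small and $n$ large. The theorem follows. ∎

**Proof of Corollary 2.** The upper bound follows from Theorem 2(ii), (iii) and (1.2). For the lower bound, take the constants of Theorem 3 and put $A'=CA$. Use $\hat h_+$ with $\eta=\min(\varepsilon/C,\,c\varepsilon_n^{-1/3})$. If this value falls in $(\eta_0,\eta_1)$, replace it by $\eta_0$, which costs only a constant factor. ∎
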